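\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mA}{\mathcal{A}}\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}\newcommand{\mO}{\mathcal{O}}
\newcommand{\mQ}{\mathcal{Q}}\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}\newcommand{\mV}{\mathcal{V}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
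\newcommand{\eop}{\hfill$\Box$}

\title{\LARGE\bf Local module identification in strictly proper networks with correlated Gaussian noise: attaining the full-network Cram\'er--Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a dynamic network with correlated disturbances, the local direct method gives a consistent estimate of one module, with maximum likelihood properties relative to the selected signals. Its variance can nevertheless exceed the Cram\'er--Rao bound of the fully measured network by an arbitrary factor. We close this gap for networks with strictly proper, finitely parametrized modules, known topology, and a disturbance spectrum of which only the zero pattern is known. We give a local estimator that is consistent under an excitation condition, without a parametrized noise model or conditions on blocking nodes. For Gaussian noise, and identifiable local parameters with nonsingular information, it attains the full-network bound from the nodes that are linked to the target output by noise correlations, together with their in-neighbors. If the target is sufficiently excited from outside this correlated group, then for an open dense set of spectra the bound increases strictly when any one of these nodes is omitted. Under uniform conditioning bounds, a neighborhood of radius $d$ gives a variance within a factor $1+K\lambda^d$ of the bound, with $K$ and $\lambda<1$ independent of the network size.
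\end{abstract}

\section{INTRODUCTION}
A dynamic network consists of node signals that are connected by linear modules and driven by disturbances. Often only one module is of interest, and one wants to estimate it from a few measurements. For uncorrelated disturbances this can be done with a MISO prediction error method \cite{VdH13,Dankers16}. Correlated disturbances create confounding variables, and these bias the MISO estimate.

Van den Hof, Ramaswamy, Dankers and Bottegal \cite{source} removed this bias by embedding the target in a MIMO problem with extra outputs and blocking inputs. Their main theorem gives consistency when the modules and the noise model are in the model set, the blocking nodes satisfy several path conditions, and the data are informative. Maximum likelihood (ML) properties follow from it. Ramaswamy and Van den Hof \cite{RV21} extended the theorem to general signal selections.

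The aim of these works is minimum variance from local data. However, the ML property refers to the selected predictor model, and does not tell how much accuracy the selection has given up. In this paper we compare a local estimate with the best estimate that can be made from \emph{all} nodes. We assume strictly proper modules, parametrized in a finite-dimensional set that contains the true ones, and stationary external signals. The results are as follows.
\begin{enumerate}
\item Consistency needs only an excitation condition, with no noise model and no conditions on blocking nodes (Theorem~\ref{th1}). Proposition~\ref{prop1} derives this condition from the hypotheses used in \cite{source}.
\item Let $\mM_*$ consist of the component of the target output in the graph of noise correlations, and its in-neighbors. For Gaussian noise and regularly identifiable local parameters, the estimate from $\mM_*$ attains the full-network Cram\'er--Rao bound (Theorem~\ref{th2}).
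\item If the target is also excited from outside that component, then for generic spectra a set of measured nodes has the full-network bound if and only if it contains $\mM_*$ (Theorem~\ref{th3}).
\item The set $\mM_*$ can be the entire network. In uniformly well-conditioned problems, the loss from using a neighborhood instead decays exponentially with its radius, whatever the network size (Theorem~\ref{th4}).
\end{enumerate}
The direct feedthrough terms that \cite{source} admits under delay conditions are not covered here.

Section II defines the setup and Section III reviews earlier work. Section IV introduces the concepts we need. Sections V and VI give the signal selection and the estimator. The main results are in Section VII, followed by examples and conclusions. Proofs are in the appendices.

\section{Network and identification setup}
We consider scalar node signals $w_k$, $k\in\mL=\{1,\dots,L\}$, in a stationary network
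\begin{equation}\label{net}
w(t)=G^0(q)w(t)+v(t).
\end{equation}
The matrix $G^0$ has zero diagonal. The sets of in-neighbors $\mN_k=\{l:G^0_{kl}\neq0\}$ are known, and $\mN_\mY=\bigcup_{k\in\mY}\mN_k$. The target module is $G^0_{ji}$.

We also know an undirected \emph{correlation graph} on $\mL$. A spectrum is \emph{admissible} if it is real rational, is bounded and positive definite on the unit circle, and has a zero $(k,l)$ entry whenever $k\ne l$ are not adjacent in this graph. Its order is not restricted. The following holds throughout.

\begin{assumption}\label{as1}
\begin{enumerate}
\item[(a)] $v=H(q)e$ has an admissible spectrum $\Phi$. Here $H$ is stable and rational, and the $e(t)$ are independent, with zero mean, unit covariance and bounded fourth moments.
\item[(b)] Each module $G_{kl}(q,\theta_{kl})$ has its own parameter vector in a compact set. On a neighborhood of this set the module is strictly proper and rational, with a stable monic denominator and coefficients that are $C^2$ in $\theta_{kl}$. Known modules have no parameters. The product of the compact sets is $\Theta$.
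\item[(c)] $G^0=G(\theta^0)$ for an interior point $\theta^0$ of $\Theta$, and $T=(I-G^0)^{-1}$ is stable.
\end{enumerate}
\end{assumption}

An external signal $r_k$ entering $w_k$ is represented by an \emph{external node}. This node carries $r_k(t+1)$, has no in-neighbors, and reaches $w_k$ through the known module $q^{-1}$. In the correlation graph it can be adjacent only to other external nodes. Thus (a) also applies to $r$.

The spectrum of $w$ is $\Omega=T\Phi T^*$. Principal submatrices are written $\Phi_\mY$, $\Omega_\mM$, and so on. The vector $\theta_\mY$ collects the parameters of the modules that enter nodes in $\mY$. A \emph{target vector} is a nonzero vector $c$ supported on the coordinates $\theta_{ji}$. Vectors and matrices are padded with zeros where needed.

\section{Available results}
The closest results known to us are the following.
\begin{itemize}
\item The local direct method \cite{source,RV21} is consistent and is ML within its predictor model. Informativity conditions for direct identification have since been refined, see e.g.\ \cite{Bombois23}.
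\item Multi-step methods \cite{Fonken22,Fonken23} reconstruct innovations with a high-order model and use them to handle correlated noise. A prediction error method for partly measured subnetworks with uncorrelated noise is shown to be consistent in \cite{daMata26}. Identifiability under partial measurement is treated in \cite{Shi23}.
\item The effect of extra measurements on the variance has been analyzed for SIMO systems with spatially correlated noise \cite{Everitt17}, and for full versus immersed MISO setups \cite{Siraj18}.
\end{itemize}
To our knowledge, it has not been determined which nodes of a general network with correlated noise are needed to reach the full-network bound, nor how fast a neighborhood approaches it.

Several of our ingredients come from elsewhere. Reconstructing innovations is the idea of \cite{Fonken22,Fonken23}. Using residuals as instruments under covariance restrictions is due, for static simultaneous equations, to Hausman, Newey and Taylor \cite{HNT87}. The two-step weighting is that of the generalized method of moments \cite{Hansen82}. The decoupling behind Theorem~\ref{th2} is a dynamic counterpart of the factorization over confounded components of Tian and Pearl \cite{TP02}. Guo, Perkovi\'c and Rotnitzky \cite{GPR23} determined the variables that are needed for efficiency in static nonparametric acyclic models without confounding. Neighborhood estimators are compared with centralized ones for static Gaussian graphical models in \cite{Meng14}. The proof of Theorem~\ref{th4} uses the exponential weights of Combes and Thomas \cite{CT73}.

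\section{Concepts and notation}
Let $\mM$ be the set of measured nodes. We write
\[
\Omega_\mM=W\Lambda W^*,\qquad \xi=W^{-1}w_\mM ,
\]
with $W$ monic, stable and stably invertible, so that $\xi$ is the innovation of $w_\mM$. For $\mS\subseteq\mM$, let $\mS^+$ consist of $\mS$ and all unmeasured nodes that have a path to $\mS$ whose intermediate nodes are unmeasured.

\begin{definition}
Two measured nodes $k\neq l$ are \emph{confounded} if $\{k\}^+$ and $\{l\}^+$ share a node or are joined by an edge of the correlation graph.
\end{definition}

Let $\mC$ be the connected component of $j$ in the correlation graph, and put
\[
\mO=\mL\setminus\mC,\qquad \mM_*=\mC\cup\mN_\mC .
\]

Matrix functions of frequency have real Fourier coefficients. We use $\ip{X}{Y}=\frac1{2\pi}\int_{-\pi}^{\pi}\tr(X^*Y)\,d\omega$, with norm $\|\cdot\|$ and adjoint $\dagger$. The derivative of $G(\theta)$ at $\theta^0$ in direction $\delta$ is $\dot G_\delta$, and $U_\delta=\dot G_\delta T$.

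Let $\Pi_\mY$ retain the entries $(k,l)$ with $k,l\in\mY$ distinct and nonadjacent in the correlation graph, and set all other entries to zero. For $\delta$ supported on $\theta_\mY$ and Hermitian $X=\Pi_\mY X$, define
\begin{gather}
D_\mY\delta=\Pi_\mY(U_\delta\Phi+\Phi U_\delta^*),\quad
\Gamma_\mY X=\Pi_\mY(\Phi X\Phi),\nonumber\\
J_\mY=\tfrac12D_\mY^\dagger\Gamma_\mY^{-1}D_\mY .\label{JY}
\end{gather}
The operator $\Gamma_\mY$ acts frequency by frequency. It is boundedly invertible, because $\Phi\succeq aI$ gives $\ip{X}{\Gamma_\mY X}\ge a^2\|X\|^2$. On the coordinates $\theta_\mC$ we define a symmetric matrix $J_*$ by
\begin{equation}\label{Jstar}
\delta^TJ_*\delta=\delta^TJ_\mC\delta+\|\Phi_\mC^{-1/2}(U_\delta)_{\mC\mO}\Phi_\mO^{1/2}\|^2 .
\end{equation}

Consider a family of Gaussian networks $(\theta^0+s\delta,\Phi+s\Psi)$ whose spectra are admissible for small $|s|$. The derivative of $\Omega$ at $s=0$ is
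\[
\dot\Omega=T(U_\delta\Phi+\Phi U_\delta^*+\Psi)T^* .
\]
By Whittle's formula \cite{TK00}, the asymptotic Fisher information on $s$ per sample of $w_\mM$ is
\[
\mI_\mM(\delta,\Psi)=\tfrac12\|\Omega_\mM^{-1/2}\dot\Omega_\mM\Omega_\mM^{-1/2}\|^2 .
\]

\begin{definition}
The \emph{Cram\'er--Rao bound} for $c^T\theta$ from $w_\mM$ is
\begin{equation}\label{crb}
B_\mM(c)=\sup_{\delta,\Psi}\{2c^T\delta-\mI_\mM(\delta,\Psi)\}.
\end{equation}
We call $B_\mL(c)$ the \emph{full-network bound}.
\end{definition}

Rescaling $(\delta,\Psi)$ shows that \eqref{crb} is the supremum of the scalar bounds $(c^T\delta)^2/\mI_\mM$. It is the usual lower bound on the asymptotic variance of regular estimators \cite{TK00}, when only the zero pattern of $\Phi$ is known.

\section{Algorithm for signal selection}
\noindent{\bf Algorithm A}
\begin{enumerate}
\item Choose any output set $\mY$ that contains $j$.
\item Choose any measured set $\mM\supseteq\mY\cup\mN_\mY$.
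\item Start with $\mS=\mY$. While some node of $\mM\setminus\mS$ is confounded with a node of $\mS$, add it to $\mS$.
\item Put $\mA=\mM\setminus\mS$.
\end{enumerate}
Step 2 is the full input requirement of \cite{source}. Confounding does not force $\mY$ or $\mM$ to grow, and the modules entering $\mS\setminus\mY$ are not estimated. The choice $\mY=\{j\}$ is the smallest one, $\mY=\mC$ will give efficiency, and a neighborhood of $j$ will give approximate efficiency.

The purpose of step 3 is explained by the next lemma.

\begin{lemma}\label{lem1}
Let $\mM=\mS\cup\mA$ be a partition in which no node of $\mS$ is confounded with a node of $\mA$. Then $\xi_\mS$ is a stably filtered version of $v_{\mS^+}$, and $\xi_\mA$ of $v_{\mA^+}$. In particular, $\Lambda=\diag(\Lambda_\mS,\Lambda_\mA)$, and $\xi_\mA$ is uncorrelated with $v_{\mS^+}$ at all lags. If $\mS^+=\mS$, then $\xi_\mS$ is the innovation of $v_\mS$.
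\end{lemma}
{\bf Proof:} See Appendix I.

\section{MIMO identification setup}
Define the residual
\[
\varepsilon_\mY(t,\theta_\mY)=(I-G(q,\theta))_{\mY\mM}\,w_\mM(t),
\]
and let $\Sigma(\theta_\mY,\Omega_\mM)$ be the joint spectrum of $(\varepsilon_\mY,\xi_\mA)$. It can be computed from $\theta_\mY$ and $\Omega_\mM$. Let $\Pi$ act as $\Pi_\mY$ on the $\mY\mY$ block, retain the $\mY\mA$ and $\mA\mY$ blocks, and set the $\mA\mA$ block to zero. Put
\[
F(\theta_\mY,\Omega_\mM)=\Pi\,\Sigma(\theta_\mY,\Omega_\mM).
\]
At the true parameter $\varepsilon_\mY=v_\mY$, so Lemma~\ref{lem1} gives $F(\theta_\mY^0,\Omega_\mM)=0$.

From $N$ samples, compute for $\tau\geq0$
\[
\hat R(\tau)=\hat R(-\tau)^T=\frac1N\sum_{t=1}^{N-\tau}w_\mM(t+\tau)w_\mM(t)^T,
\]
and let $\hat\Omega=\sum_{|\tau|\le(\log N)^2}\hat R(\tau)e^{-\mathrm{i}\omega\tau}$. The estimator has two steps:
\begin{align}
\tilde\theta_N&=\arg\min_{\theta_\mY}\|F(\theta_\mY,\hat\Omega)\|^2,\label{step1}\\
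\hat\theta_N&=\arg\min_{\theta_\mY}\ip{F(\theta_\mY,\hat\Omega)}{\hat\Gamma^{-1}F(\theta_\mY,\hat\Omega)},\label{step2}
\end{align}
where $\hat\Gamma X=\Pi(\tilde\Sigma X\tilde\Sigma)$ for Hermitian $X=\Pi X$, and $\tilde\Sigma=\Sigma(\tilde\theta_N,\hat\Omega)$. The minima are global. If $\hat\Omega$ or $\tilde\Sigma$ is not positive definite, a step that needs it returns an arbitrary value.

The accuracy of \eqref{step2} will be described by the symmetric matrix $J$ with
\begin{equation}\label{Jloc}
\delta^TJ\delta=\delta^TJ_\mY\delta+\|\Phi_\mY^{-1/2}(\dot G_\delta)_{\mY\mM}W_{\mM\mA}\Lambda_\mA^{1/2}\|^2 .
\end{equation}
The first term is the information in the known zeros of $\Phi_\mY$. The second is the information supplied by $\xi_\mA$.

\section{Main results}
We first formulate an excitation condition for the target, and a stronger version that is needed for the variance analysis.

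\begin{condition}\label{c1}
$F(\theta_\mY,\Omega_\mM)=0$ implies $G_{ji}(\theta)=G_{ji}^0$.
\end{condition}

\begin{condition}[regular identifiability]\label{c2}
$\theta_\mY^0$ is the only zero of $F(\cdot,\Omega_\mM)$, and $J$ is nonsingular.
\end{condition}

\begin{theorem}\label{th1}
Consider any selection made by Algorithm A.
\begin{enumerate}
\item[(a)] Under Condition~\ref{c1}, $G_{ji}(\tilde\theta_N)\to G^0_{ji}$ with probability one, uniformly in frequency.
\item[(b)] Under Condition~\ref{c2}, $\hat\theta_N\to\theta^0_\mY$ with probability one. If moreover $e$ is Gaussian, then $\sqrt N(\hat\theta_N-\theta^0_\mY)$ is asymptotically normal with zero mean and covariance $P\preceq J^{-1}$. Equality holds if $\mS=\mY$.
\end{enumerate}
\end{theorem}
{\bf Proof:} See Appendix II.

To compare with \cite{source}, take outputs $\mY_0=\mQ\cup\{j\}$ and inputs $\mD=\mQ\cup\mA_0\cup\mB$ as in that paper, with $\mY_0$, $\mA_0$ and $\mB$ disjoint. Let $\mR$ be the set of external nodes, and $\mM=\mY_0\cup\mD\cup\mR$.

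\begin{proposition}\label{prop1}
Suppose that
\begin{enumerate}
\item[(i)] $\mN_j\subseteq\mD\cup\mR$ and $i\in\mQ\cup\mA_0$;
\item[(ii)] no node of $\mA_0$ is confounded with a node of $\mY_0\cup\mB$;
\item[(iii)] there is no direct or unmeasured path from $\{i,j\}\cup\mR$ to $\mB$;
\item[(iv)] the spectrum of $(w_\mD,\xi_{\mY_0})$ is nonsingular at some frequency.
\end{enumerate}
Then Condition~\ref{c1} holds for every $\mY$ with $j\in\mY\subseteq\mY_0$ and $\mN_\mY\subseteq\mM$.
\end{proposition}
{\bf Proof:} See Appendix I.

\begin{remark}
Items (i)--(iii) follow from Assumption 1 and Property 1 of \cite{source}, apart from the clause on $\mR$. That clause is void in the derivation of \cite{source}, which takes $r=0$. In general it excludes terms in $r$ that the transformed predictor there does not contain. Item (iv) is the form in which the excitation condition is used in the proof there. So, in the present setting, Theorem~\ref{th1}(a) covers these setups without a parametrized noise model, and Condition~\ref{c1} replaces all of (ii)--(iv).
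\end{remark}

Next we show that nothing is lost by measuring only $\mM_*$.

\begin{theorem}\label{th2}
Let $\mY=\mC$ and $\mM=\mM_*$. Then $\mS=\mC$ and $J=J_*$.
\begin{enumerate}
\item[(a)] Suppose that $(I-G(\theta))^{-1}$ is stable for all $\theta\in\Theta$. Then Condition~\ref{c1} holds if and only if every network with $\theta\in\Theta$ and an admissible noise spectrum that generates the full spectrum $\Omega$ has $G_{ji}(\theta)=G_{ji}^0$.
\item[(b)] Under Condition~\ref{c2} and for Gaussian $e$, every target vector satisfies
\[
c^TPc=c^TJ_*^{-1}c=B_\mL(c).
\]
\end{enumerate}
\end{theorem}
{\bf Proof:} See Appendix III.

The modules entering $\mO$ need not be identifiable for this result. For the converse we require excitation of the target from $\mO$.

\begin{condition}\label{c3}
$(U_\delta)_{j\mO}\not\equiv0$ whenever $\delta_{ji}\neq0$.
\end{condition}

This condition does not involve $\Phi$. It holds if the parametrization of $G_{ji}$ has an injective derivative and row $i$ of $T_{\mN_j\mO}$ is not a rational combination of the other rows. The latter is a rank condition of the type used for single module identifiability \cite{Shi23}.

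\begin{theorem}\label{th3}
Fix the two graphs, the parametrization and $\theta^0$. Suppose that Condition~\ref{c3} holds and that $J_*$ is nonsingular for at least one admissible spectrum. Then there is a set of admissible spectra, open and dense in the uniform norm, on which $J_*$ is nonsingular and, for all $\mM\subseteq\mL$ and all target vectors $c$,
\[
B_\mM(c)=B_\mL(c)\quad\Longleftrightarrow\quad\mM\supseteq\mM_* .
\]
For all other sets $\mM$ we have $B_\mM(c)>B_\mL(c)$ on this set of spectra.
\end{theorem}
{\bf Proof:} See Appendix IV.

Theorem~\ref{th3} concerns the bound itself, so it applies to all regular estimators, and to measured sets that are not of the full input type. Only the noise spectrum is required to be generic.

If neighboring disturbances are correlated throughout the network, exact efficiency is therefore a global matter. Approximate efficiency remains local. We measure distance in the undirected graph formed by the modules and the correlation edges together.

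\begin{theorem}\label{th4}
Let $e$ be Gaussian, let Condition~\ref{c2} hold, and let $\mY$ contain all nodes within distance $d$ of $j$. Suppose that, for some $\gamma\ge1$,
\begin{enumerate}
\item[(i)] $G^0$, $T$, $\Phi$ and $\Phi^{-1}$ have spectral norm at most $\gamma$ at every frequency;
\item[(ii)] $\|\dot G_\delta\|\le\gamma|\delta|$ for all $\delta$, and $J_\mY\succeq\gamma^{-1}I$.
\end{enumerate}
Then there are $K$ and $\lambda<1$, depending only on $\gamma$, such that every target vector satisfies
\[
c^TPc\le(1+K\lambda^d)\,B_\mL(c).
\]
\end{theorem}
{\bf Proof:} See Appendix V.

\begin{remark}
For instance, let (i) hold, let every internal node have its own external signal, and let the parametrization be injective with $\gamma^{-1}|\delta|\le\|\dot G_\delta\|\le\gamma|\delta|$. Take for $\mY$ the ball of radius $d$ together with the external nodes, which need no sensors. The transfer from external to internal nodes is square, with singular values at least $(1+\gamma)^{-1}$. The entries of $F$ that pair an internal with an external node therefore give Condition~\ref{c2} and $J_\mY\succeq\gamma^{-4}(1+\gamma)^{-2}I$. If the degrees are bounded, a number of sensors polynomial in $1/\epsilon$, and independent of $L$, then gives a variance within a factor $1+\epsilon$ of the full-network bound.
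\end{remark}

\section{Examples}
\begin{example}
Take nodes $0,\dots,n$ with $n\ge2$ and no external signals:
\[
w_1=\theta q^{-1}w_0+v_1,\qquad w_2=q^{-1}w_1+v_2,
\]
and $w_k=v_k$ for all other $k$. The target is $G_{10}$, and $\theta$ is the only parameter. With independent unit Gaussian white noises $e_k$ and $a>0$, let
\[
v_0=e_0,\quad v_k=e_k+ae_{k+1}\ \ (1\le k<n),\quad v_n=e_n .
\]
Then $\mC=\{1,\dots,n\}$ and $J_*^{-1}=\operatorname{var}(v_1\,|\,v_2,\dots,v_n)=1$. The cross-spectrum of $\varepsilon_1$ and $\xi_0=w_0$ determines $\theta$, so Theorem~\ref{th2} gives $P=B_\mL(1)=1$.

Now omit one node $m\ge2$. The disturbances beyond $m$ are independent of those before it. Even if $\Phi$ is known, the bound is then $\sigma_m^2=\operatorname{var}(v_1\,|\,v_2,\dots,v_{m-1})$. For $k<n$, the covariance matrix of $k$ consecutive signals among $v_1,\dots,v_{n-1}$ has determinant $p_k=1+a^2+\dots+a^{2k}$. Hence
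\begin{equation}\label{sig}
\sigma_m^2=\frac{p_{m-1}}{p_{m-2}}=1+\frac{a^{2m-2}}{p_{m-2}}>a^2 .
\end{equation}

The consistency theorems of \cite{source,RV21} do not apply to any setup that uses $w_2$. Their excitation condition asks for a nonsingular spectrum of $|\mM|+|\mQ|$ signals, which here are driven by $|\mM|$ innovations. This forces $\mQ=\emptyset$. Node 2 cannot be in $\mA_0$, because it is confounded with node 1. It cannot be in $\mB$, because it is an out-neighbor of node 1. All setups covered by those theorems thus have variance at least $\sigma_2^2=1+a^2$, which is arbitrarily large compared with $P=1$.

The ball of radius $d$, $1\le d\le n-2$, omits node $d+2$. For $a<1$ the hypotheses of Theorem~\ref{th4} hold uniformly in $n$ and $d$, and by \eqref{sig} the loss is at least $(1-a^2)a^{2d+2}$. So the decay cannot in general be faster than exponential. For $a>1$ only the bound on $\Phi^{-1}$ fails to be uniform, and the variance ratio stays above $a^2$ for all these $d$. So that bound cannot be dropped.
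\end{example}

\begin{example}
Let $w_2=\theta q^{-1}w_1+v_2$, $w_1=v_1$ and $w_3=v_3$, with correlation edges $\{1,3\}$ and $\{2,3\}$. Then $\mM_*=\{1,2,3\}$ and $J_*>0$, but $\mO$ is empty. The only nonadjacent pair is $\{1,2\}$, and node 3 has no out-neighbors. By Lemma~\ref{lem2}(b) in Appendix III, $B_{\{1,2\}}=B_\mL$ for every admissible spectrum. Hence Condition~\ref{c3} cannot simply be removed from Theorem~\ref{th3}.
\end{example}

\section{CONCLUSIONS}
For strictly proper networks with known topology and correlation structure, a sufficiently excited module can be estimated consistently without a parametrized noise model or blocking conditions. For Gaussian noise and regularly identifiable local parameters, one correlation component and its in-neighbors suffice to attain the full-network bound. With excitation from outside that component, all of these nodes are generically needed. In well-conditioned problems a neighborhood approaches the bound exponentially fast. Direct feedthrough terms, and a graphical description of the necessary nodes when Condition~\ref{c3} fails, are left open.

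\appendices
\section{Proofs of Lemma 1 and Proposition 1}
{\bf Proof of Lemma~\ref{lem1}.} Call a square matrix unimodular if it and its inverse are proper, stable and rational. The sets $\mS^+$ and $\mA^+$ are disjoint and have uncorrelated disturbances. Their union $\mV$ contains all in-neighbors of its nodes. So $M_0=(I-G^0)_{\mV\mV}$ is monic and unimodular, and $M_0w_\mV=v_\mV$.

The columns of $M_0$ indexed by $\mS^+\setminus\mS$ vanish in the rows $\mA^+$. Their block in the rows $\mS^+$ therefore has a stable left inverse. Proper stable rational functions form a principal ideal domain \cite{Vid85}, so left multiplication by some unimodular $V_\mS$ brings this block to $[0\ \ I]^T$, with the zero rows indexed by $\mS$. The block already has this value at infinity. We may thus replace $V_\mS$ by $V_\mS(\infty)^{-1}V_\mS$, which is monic. Construct $V_\mA$ in the same way.

The matrix $\diag(V_\mS,V_\mA)M_0$ is monic and unimodular, and its unmeasured columns are those of the identity. Its $\mM\mM$ block $M_1$ is hence monic and unimodular, and
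\[
M_1w_\mM=\begin{bmatrix}(V_\mS v_{\mS^+})_\mS\\ (V_\mA v_{\mA^+})_\mA\end{bmatrix}.
\]
The two blocks on the right are uncorrelated and have positive definite spectra. If $H_\mS$ and $H_\mA$ are their monic canonical factors, uniqueness of the factorization gives $W=M_1^{-1}\diag(H_\mS,H_\mA)$. This proves the claims on $\xi$. If $\mS^+=\mS$, take $V_\mS=I$. \eop

\medskip
{\bf Proof of Proposition~\ref{prop1}.} Put $\mA_1=\mA_0\cup\mR$ and $\mD_1=\mQ\cup\mA_0$. By (ii), Lemma~\ref{lem1} applies to the partition $(\mY_0\cup\mB,\mA_1)$, and the set $\mA$ of Algorithm A contains $\mA_1$. Let $Z$ be the cross-spectrum of $w$ with $\xi_{\mA_1}$, so that $Z_\mD=W_{\mD\mA_1}\Lambda_{\mA_1}$. By (iv), $W_{\mD,\mB\cup\mA_1}$ has full row rank over the rational functions. Hence $\operatorname{rank}Z_\mD\ge|\mD|-|\mB|=|\mD_1|$.

Correlate the equations of the nodes in $\mB^+$ with $\xi_{\mA_1}$. The disturbances drop out. Solving for $Z_\mB$ and using (iii) gives $Z_\mB=MZ_{\mD_1}$, where $M$ is rational with a zero column $i$. Thus $Z_{\mD_1}$ has the same rank as $Z_\mD$, and so has full row rank.

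Let $F(\theta_\mY,\Omega_\mM)=0$ and $\Delta=G(\theta)-G^0$. The modules leaving $\mR$ are known, so $\Delta_{j\mD}Z_\mD=0$. It follows that $\Delta_{j\mD_1}+\Delta_{j\mB}M=0$. Column $i$ reads $\Delta_{ji}=0$. \eop

\section{Proof of Theorem 1}
\textit{Step 1: the spectral estimate.} Let $\|\cdot\|_1$ be the Wiener norm, that is, the sum of the norms of the Fourier coefficients. Put $\eta_N=\|\hat\Omega-\Omega_\mM\|_1$. Let $z_\tau(t)$ be $w_\mM(t+\tau)w_\mM(t)^T$ minus its mean. Summable impulse responses and bounded fourth moments give
\begin{equation}\label{mom}
\mathbb E\Big|\sum_{t=a+1}^{b}z_\tau(t)\Big|^2\le K(b-a),
\end{equation}
with $K$ independent of $\tau,a,b$. The covariances decay exponentially, so $\|\mathbb E\hat\Omega-\Omega_\mM\|_1=O(1/N)$. Hence $\eta_N=O_p(N^{-1/2}\log^2N)$.

By the Rademacher--Menshov inequality in the form of \cite{Serfling70}, \eqref{mom} implies $\mathbb E\max_{b\le n}|\sum_{t=1}^b z_\tau(t)|^2=O(n\log^2n)$, uniformly in $\tau$. The expected maximum of $\eta_N$ over $2^p\le N<2^{p+1}$ is thus $O(p^32^{-p/2})$. This is summable, so $\eta_N\to0$ with probability one.

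For Gaussian $e$ and a bounded rational Hermitian $Q$,
\begin{equation}\label{clt}
\sqrt N\ip{Q}{\hat\Omega-\Omega_\mM}\ \Rightarrow\ \mathrm N\big(0,\,2\ip{Q}{\Omega_\mM Q\Omega_\mM}\big).
\end{equation}
For trigonometric polynomials $Q$ this is the central limit theorem for sample covariances \cite{Hannan70}. It extends to summable coefficients by \eqref{mom}.

\textit{Step 2: smoothness.} In the Wiener norm consider the map
\[
(Z,\Lambda_1)\mapsto W(I+Z)(\Lambda+\Lambda_1)(I+Z)^*W^*,
\]
with $Z$ strictly causal and $\Lambda_1$ constant and symmetric. Its derivative at zero is $W(Z\Lambda+\Lambda_1+\Lambda Z^*)W^*$, which is an isomorphism onto the Hermitian functions. By the inverse function theorem, the canonical factors depend smoothly on the spectrum near $\Omega_\mM$. So $\Sigma$ and $F$ are $C^2$. Moreover, a perturbation $W\Xi W^*$ of the spectrum changes $W\Lambda$, to first order, by
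\begin{equation}\label{plus}
W(Z\Lambda+\Lambda_1)=W[\Xi]_+ ,
\end{equation}
where $[\cdot]_+$ retains the lags $\tau\ge0$.

\textit{Step 3: consistency.} By compactness,
\[
\sup_{\theta_\mY}\|F(\theta_\mY,\hat\Omega)-F(\theta_\mY,\Omega_\mM)\|=O(\eta_N).
\]
Comparison with $\theta^0_\mY$ in \eqref{step1} gives $\|F(\tilde\theta_N,\Omega_\mM)\|=O(\eta_N)$. Every limit point of $\tilde\theta_N$ is therefore a zero of $F(\cdot,\Omega_\mM)$, which proves (a).

Let $\Sigma_0=\diag(\Phi_\mY,\Lambda_\mA)$ and $\Gamma X=\Pi(\Sigma_0X\Sigma_0)$. Let $-D$ be the derivative of $F$ in $\theta_\mY$ at the true point. The $\mY\mY$ block of $D\delta$ is $D_\mY\delta$, and its $\mY\mA$ block is $(\dot G_\delta)_{\mY\mM}W_{\mM\mA}\Lambda_\mA$. Hence $J=\frac12D^\dagger\Gamma^{-1}D$.

Under Condition~\ref{c2}, $D$ is injective and the zero is unique. So $\|F(\theta_\mY,\Omega_\mM)\|\ge k|\theta_\mY-\theta^0_\mY|$ on the compact parameter set, for some $k>0$. This gives $\tilde\theta_N-\theta_\mY^0=O(\eta_N)$, and then $\hat\Gamma=\Gamma+O(\eta_N)$ in operator norm. The same comparison in \eqref{step2} now gives $\hat\theta_N-\theta_\mY^0=O(\eta_N)$.

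\textit{Step 4: variance.} Expanding the stationarity condition of \eqref{step2} yields
\[
\hat\theta_N-\theta_\mY^0=\tfrac12J^{-1}D^\dagger\Gamma^{-1}\dot F+O(\eta_N^2),
\]
where $\dot F$ is the derivative of $F$ in the spectrum, applied to $\hat\Omega-\Omega_\mM=:W\Xi W^*$. The remainder is $o_p(N^{-1/2})$.

By Lemma~\ref{lem1}, $(I-G^0)_{\mY\mM}W=[\bar H\ \ 0]$ with columns split as $(\mS,\mA)$, and $\Phi_\mY=\bar H\Lambda_\mS\bar H^*$. Since $\Sigma_{\mY\mA}=(I-G)_{\mY\mM}(W\Lambda)_{\mM\mA}$, \eqref{plus} gives
\[
\dot F_{\mY\mY}=\Pi_\mY(\bar H\Xi_{\mS\mS}\bar H^*),\qquad \dot F_{\mY\mA}=\bar H[\Xi_{\mS\mA}]_+ .
\]
For any vector $c$ put $X=\Gamma^{-1}DJ^{-1}c$. The leading term of $c^T(\hat\theta_N-\theta_\mY^0)$ is $\frac12\ip{X}{\dot F}=\frac12\ip{Q_0}{\Xi}$, where
\[
Q_0=\begin{bmatrix}\bar H^*X_{\mY\mY}\bar H&[\bar H^*X_{\mY\mA}]_+\\ ([\bar H^*X_{\mY\mA}]_+)^*&0\end{bmatrix}.
\]
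By \eqref{clt} we obtain asymptotic normality, with
\[
c^TPc=\tfrac12\|\Lambda^{1/2}Q_0\Lambda^{1/2}\|^2 .
\]
As $\Lambda$ is constant and block diagonal, removing $[\cdot]_+$ cannot decrease this number. After the removal it equals $\frac12\ip{X}{\Sigma_0X\Sigma_0}=c^TJ^{-1}c$. Thus $P\preceq J^{-1}$.

If $\mS=\mY$, then $\mS^+=\mS$, and $\bar H$ is the canonical factor of $\Phi_\mY$. With $\delta=J^{-1}c$,
\[
\bar H^*X_{\mY\mA}=\Lambda_\mS^{-1}\bar H^{-1}(\dot G_\delta)_{\mY\mM}W_{\mM\mA}
\]
is then causal. The truncation has no effect, and $P=J^{-1}$. \eop

\section{Proof of Theorem 2}
We need a preparatory result. Let $x_m$ denote column $m$ of $I-G^0$.

\begin{lemma}\label{lem2}
\begin{enumerate}
\item[(a)] $B_\mM(c)\ge B_\mL(c)=\sup_\delta\{2c^T\delta-\delta^TJ_\mL\delta\}$.
\item[(b)] Let $J_\mL\delta=c$ and $X=\Gamma_\mL^{-1}D_\mL\delta$. Then $B_\mL(c)=c^T\delta$. Moreover, $B_\mM(c)=B_\mL(c)$ if and only if $Xx_m\equiv0$ for all $m\notin\mM$.
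\end{enumerate}
\end{lemma}
{\bf Proof:} For any $\delta$, let $X=\Gamma_\mL^{-1}D_\mL\delta$ and
\[
\Psi_\delta=\Phi X\Phi-U_\delta\Phi-\Phi U_\delta^* .
\]
This function is rational and $\Pi_\mL\Psi_\delta=0$, so it is an allowed perturbation. Any other one is $\Psi_\delta+\Psi'$ with $\ip{X}{\Psi'}=0$. Therefore
\begin{align*}
\mI_\mL&=\tfrac12\|\Phi^{1/2}X\Phi^{1/2}+\Phi^{-1/2}\Psi'\Phi^{-1/2}\|^2\\
&=\delta^TJ_\mL\delta+\tfrac12\|\Phi^{-1/2}\Psi'\Phi^{-1/2}\|^2 ,
\end{align*}
which gives the formula for $B_\mL$. Put $Z=\Omega^{-1/2}\dot\Omega\,\Omega^{-1/2}$ and $V=(\Omega^{1/2})_{\mL\mM}\Omega_\mM^{-1/2}$. The columns of $V$ are orthonormal, so
\begin{equation}\label{proj}
\mI_\mM=\tfrac12\|V^*ZV\|^2\le\tfrac12\|Z\|^2=\mI_\mL .
\end{equation}
This proves (a).

In (b), the pair $(\delta,\Psi_\delta)$ attains $B_\mL(c)=c^T\delta$. For this pair $\dot\Omega=\Omega\Upsilon\Omega$, with $\Upsilon=(I-G^0)^*X(I-G^0)$. The stated condition says that $\Upsilon$ is supported on $\mM\times\mM$.

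If $B_\mM(c)=B_\mL(c)$, then \eqref{proj} is an equality for this pair. At every frequency, the range of $Z=\Omega^{1/2}\Upsilon\Omega^{1/2}$ then lies in that of $V$. So the rows of $\Upsilon$ outside $\mM$ vanish, and by symmetry so do the columns.

Conversely, let $\Upsilon$ be supported on $\mM\times\mM$. For any pair $(\delta',\Psi')$, with derivative $\dot\Omega'$,
\[
c^T\delta'=\tfrac12\ip{X}{D_\mL\delta'}=\tfrac12\ip{\Upsilon_\mM}{\dot\Omega'_\mM}.
\]
Since $\frac12\ip{\Upsilon}{\Omega\Upsilon\Omega}=c^T\delta$, the Cauchy--Schwarz inequality gives $(c^T\delta')^2\le(c^T\delta)\,\mI_\mM(\delta',\Psi')$. Hence $B_\mM(c)\le c^T\delta$. \eop

\medskip
{\bf Proof of Theorem~\ref{th2}.} We have $\mC^+=\mC$ and $(\mM\setminus\mC)^+\subseteq\mO$, so $\mS=\mC$. By Lemma~\ref{lem1}, $W_{\mM\mA}\xi_\mA$ is the part of $w_\mM$ that is driven by $v_\mO$, namely $T_{\mM\mO}v_\mO$. Thus \eqref{Jloc} equals \eqref{Jstar}.

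(a) Let $F(\theta_\mC,\Omega_\mM)=0$. Put $\theta=(\theta_\mC,\theta^0_\mO)$ and $v'=(I-G(\theta))w$. Then $v'_\mO=v_\mO$, and the spectrum of $v'_\mC$ has the required zeros. Moreover, $v'_\mC$ is a filtered version of $\xi$ that is uncorrelated with $\xi_\mA$. It is therefore driven by $\xi_\mC$ alone, and is uncorrelated with $v_\mO$. So $v'$ has an admissible spectrum, and this network generates $\Omega$. Conversely, if a network with parameter $\theta$ and an admissible spectrum generates $\Omega$, then Lemma~\ref{lem1}, applied to that network with the same graphs, gives $F(\theta_\mC,\Omega_\mM)=0$. The two sets of values $\theta_\mC$ coincide, which proves (a).

(b) Since $\Phi=\diag(\Phi_\mC,\Phi_\mO)$, the operator $\Gamma_\mL$ acts separately on the blocks $\mC\mC$, $\mO\mO$ and $\mC\mO$. With $U=U_\delta$,
\begin{align*}
\delta^TJ_\mL\delta={}&\delta_\mC^TJ_\mC\delta_\mC+\delta_\mO^TJ_\mO\delta_\mO\\
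&+\|\Phi_\mC^{-1/2}U_{\mC\mO}\Phi_\mO^{1/2}+\Phi_\mC^{1/2}(U_{\mO\mC})^*\Phi_\mO^{-1/2}\|^2 .
\end{align*}
The cross term in the last norm is a multiple of $\int\tr(U_{\mO\mC}U_{\mC\mO})\,d\omega$. It vanishes, because both factors are stable and strictly proper. Now $U_{\mC\mO}$ depends only on $\delta_\mC$, and $U_{\mO\mC}$ only on $\delta_\mO$. So $J_\mL$ is block diagonal, and its $\theta_\mC$ block is $J_*$. Lemma~\ref{lem2} gives $B_\mL(c)=c^TJ_*^{-1}c$, and Theorem~\ref{th1}(b) gives $P=J_*^{-1}$. \eop

\section{Proof of Theorem 3}
The idea is to change $\Phi$ on narrow frequency bands. This hardly affects $J_*$, but it lets us prescribe $\Phi_\mC$ inside the bands. The following lemma supplies the values to be prescribed.

\begin{lemma}\label{lem3}
For nonzero $a,x\in\mathbb C^{\mC}$ there is a positive definite Hermitian matrix $M$, with zeros at all nonadjacent pairs of $\mC$, such that $a^*M^{-1}x\ne0$.
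\end{lemma}
{\bf Proof:} Suppose not. Consider the rational function $a^*(I-Z)^{-1}x$ on the space of complex matrices $Z$ with these zeros. It vanishes for all small Hermitian $Z$. The whole space is the complexification of its Hermitian part, so the function vanishes identically.

Choose $k,l$ with $a_k\ne0$ and $x_l\neq0$. If $k=l$, let $Z_{kk}=s$ be the only nonzero entry. The function is then $a^*x+\bar a_kx_ks/(1-s)$, which is not zero. If $k\neq l$, take a simple path $k=k_0,\dots,k_p=l$ in the correlation graph. Put $Z_{k_{h-1}k_h}=s$ for $h=1,\dots,p$, with zeros elsewhere. The coefficient of $s^p$ is then $\bar a_kx_l\ne0$. Both cases give a contradiction. \eop

\medskip
{\bf Proof of Theorem~\ref{th3}.}

\textit{Step 1: reduction.} Let $J_*$ be nonsingular and $\delta=J_*^{-1}c$. By the block structure found in Appendix III, $J_\mL\delta=c$. The matrix $X$ of Lemma~\ref{lem2} has $X_{\mO\mO}=0$ and $X_{\mC\mO}=\Phi_\mC^{-1}(U_\delta)_{\mC\mO}$. Hence
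\begin{equation}\label{fm}
f_m(c):=(Xx_m)_\mO=((U_\delta)_{\mC\mO})^*\,\Phi_\mC^{-1}(x_m)_\mC .
\end{equation}
Note that $(x_m)_\mC\not\equiv0$ exactly when $m\in\mM_*$. For $m\notin\mM_*$ we thus have $f_m(c)=0$, and also
\[
(Xx_m)_\mC=\Phi_\mC^{-1}(U_\delta x_m)_\mC=\Phi_\mC^{-1}(\dot G_\delta)_{\mC m}=0 .
\]
By Lemma~\ref{lem2}, $B_\mM(c)=B_\mL(c)$ whenever $\mM\supseteq\mM_*$.

Fix $m\in\mM_*$. Call a spectrum \emph{good} if $J_*$ is nonsingular and $f_m$ is injective on the space spanned by the target vectors. For a good spectrum, Lemma~\ref{lem2} gives $B_\mM(c)>B_\mL(c)$ for all target vectors and all $\mM\not\ni m$. There are finitely many $m$, so it remains to show that the good spectra are open and dense.

\textit{Step 2: one good spectrum exists.} Start from an admissible $\Phi^0$ with nonsingular $J_*$, and let $\delta(c)=J_*(\Phi^0)^{-1}c$. For a target vector, $c^T\delta(c)>0$, so $\delta(c)_{ji}\neq0$. Condition~\ref{c3} gives $(U_{\delta(c)})_{\mC\mO}\not\equiv0$. This rational function and $(x_m)_\mC$ are nonzero at all but finitely many $\omega\in(0,\pi)$. At each such frequency, Lemma~\ref{lem3} provides a matrix $M$ with
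\[
\ell_{\omega,M}(c):=\big[((U_{\delta(c)})_{\mC\mO})^*M^{-1}(x_m)_\mC\big](\omega)\neq0 .
\]
Choose pairs $(\omega_\nu,M_\nu)$ with distinct frequencies successively, each time for a nonzero $c$ in the common kernel of the maps already chosen. After finitely many steps, $c\mapsto(\ell_{\omega_\nu,M_\nu}(c))_\nu$ is injective.

On an interval of length $1/n$ around each $\omega_\nu$, replace $\Phi^0_\mC$ by a continuously varying convex combination of $\Phi^0_\mC$ and $M_\nu$. Let it equal $M_\nu$ at $\omega_\nu$ and $\Phi_\mC^0$ at the endpoints. Make the conjugate change around $-\omega_\nu$. Let $\Phi^n$ be a Fej\'er mean of the result, within uniform distance $1/n$ of it. Fej\'er means preserve zero entries and eigenvalue bounds. So for large $n$ the $\Phi^n$ are admissible, and uniformly bounded above and away from zero. They converge to $\Phi^0$ almost everywhere, while $\Phi^n_\mC(\omega_\nu)\to M_\nu$.

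By dominated convergence, $J_*(\Phi^n)\to J_*(\Phi^0)$. The values of \eqref{fm} at the $\omega_\nu$, computed for $\Phi^n$, therefore converge to the injective map above. Hence $\Phi^n$ is good for large $n$.

\textit{Step 3: genericity.} In \eqref{fm}, replace $J_*^{-1}$ by the adjugate of $J_*$. Let $g(\Phi)$ be $\det J_*$ times the Gram determinant of the resulting functions, for a basis of target vectors. A spectrum is good exactly when $g(\Phi)\neq0$. The function $g$ is continuous in the uniform norm, which gives openness.

Admissible spectra form a convex set. Along a closed segment in it, $\Phi_\mC$ and $\Gamma_\mC$ are polynomial in the segment parameter and are invertible, uniformly in $\omega$, on a complex neighborhood of the segment. So $g$ is analytic there. On the segment from any admissible spectrum to a good one, $g$ has only finitely many zeros. This gives density. \eop

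\section{Proof of Theorem 4}
In this proof all constants, including those in $O(\cdot)$, depend only on $\gamma$.

\textit{Step 1: the loss is quadratic in a residual.} Put
\[
\delta=J_\mY^{-1}c,\quad X=\Gamma_\mY^{-1}D_\mY\delta,\quad \Delta=D_\mL\delta-\Gamma_\mL X .
\]
Then $\Pi_\mY\Delta=0$, so $\ip{X}{\Delta}=0$, and
\[
\delta^TJ_\mL\delta=c^T\delta+\tfrac12\ip{\Delta}{\Gamma_\mL^{-1}\Delta}.
\]
Insert $\delta$ in Lemma~\ref{lem2}(a), and use $P\preceq J^{-1}\preceq J_\mY^{-1}$. This gives
\begin{equation}\label{gap}
c^TPc\le c^T\delta\le B_\mL(c)+\tfrac12\gamma^2\|\Delta\|^2 .
\end{equation}

\textit{Step 2: exponential weights.} Let $\rho(k)=\min\{\operatorname{dist}(k,j),d+1\}$ and $E=\diag(e^{\alpha\rho(k)})$, with $|\alpha|$ small. Let $M$ be $G^0$ or $\Phi$ at a fixed frequency. Split $M=M_{-1}+M_0+M_1$ according to the value of $\rho(k)-\rho(l)$ at entry $(k,l)$. Each part consists of submatrices of $M$ on disjoint sets of rows and of columns, so its spectral norm is at most $\gamma$. Therefore
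\[
EME^{-1}=e^{-\alpha}M_{-1}+M_0+e^{\alpha}M_1=M+O(\alpha).
\]
By inversion, $ETE^{-1}=T+O(\alpha)$. An entrywise estimate gives $\|E\dot G_{\delta'}E^{-1}-\dot G_{\delta'}\|=O(\alpha)|\delta'|$ for every $\delta'$. All of this holds for both signs of $\alpha$.

Let $\mE$ act on matrix functions by $\mE Y=EYE$, and on parameter vectors by multiplying block $\delta'_{kl}$ by $e^{2\alpha\rho(k)}$. It is self-adjoint, it commutes with the masks $\Pi_\mV$, and $\dot G_{\mE\delta'}=E^2\dot G_{\delta'}$. For $\mV=\mY$ and $\mV=\mL$ we obtain
\begin{align*}
\mE\Gamma_\mV\mE^{-1}Y&=\Pi_\mV\big((E\Phi E^{-1})Y(E^{-1}\Phi E)\big),\\
\mE D_\mV\mE^{-1}\delta'&=\Pi_\mV(Z+Z^*),
\end{align*}
where $Z=(E^{-1}\dot G_{\delta'}E)(E^{-1}TE)(E^{-1}\Phi E)$. So conjugation by $\mE$ changes $\Gamma_\mV$ and $D_\mV$ by $O(\alpha)$ in operator norm. The same holds for $D_\mV^\dagger$, by taking adjoints and reversing the sign of $\alpha$.

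We have $\|D_\mV\|\le2\gamma^3$, $\|\Gamma_\mV^{\pm1}\|\le\gamma^2$ and $\|J_\mY^{-1}\|\le\gamma$. By Neumann series, conjugation also changes $\Gamma_\mY^{-1}$, then $J_\mY$, and then $J_\mY^{-1}$ by $O(\alpha)$. Fix a sufficiently small $\alpha=\alpha(\gamma)>0$. Since $\mE c=c$, we find successively
\[
|\mE\delta|=O(|c|),\quad\|\mE X\|=O(|c|),\quad\|\mE\Delta\|=O(|c|).
\]

\textit{Step 3: conclusion.} Every nonzero entry of $\Delta$ has an index outside $\mY$, and there $\rho=d+1$. Hence
\[
\|\Delta\|\le e^{-\alpha(d+1)}\|\mE\Delta\|=O(e^{-\alpha d}|c|).
\]
Finally, $\|J_\mL\|\le2\gamma^8$, so Lemma~\ref{lem2}(a) gives $B_\mL(c)\ge|c|^2/(2\gamma^8)$. Substitution in \eqref{gap} proves the theorem with $\lambda=e^{-2\alpha}$. \eop

\begin{thebibliography}{99}
\bibitem{VdH13} P.M.J. Van den Hof, A.G. Dankers, P.S.C. Heuberger and X. Bombois, ``Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates,'' \emph{Automatica}, vol.~49, pp.~2994--3006, 2013.
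\bibitem{Dankers16} A.G. Dankers, P.M.J. Van den Hof, X. Bombois and P.S.C. Heuberger, ``Identification of dynamic models in complex networks with prediction error methods: predictor input selection,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~937--952, 2016.
\bibitem{source} P.M.J. Van den Hof, K.R. Ramaswamy, A.G. Dankers and G. Bottegal, ``Local module identification in dynamic networks with correlated noise: the full input case,'' arXiv:1809.07502, 2018.
\bibitem{RV21} K.R. Ramaswamy and P.M.J. Van den Hof, ``A local direct method for module identification in dynamic networks with correlated noise,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~5237--5252, 2021.
\bibitem{Bombois23} X. Bombois, K. Colin, P.M.J. Van den Hof and H. Hjalmarsson, ``On the informativity of direct identification experiments in dynamical networks,'' \emph{Automatica}, vol.~148, 2023.
\bibitem{Fonken22} S.J.M. Fonken, K.R. Ramaswamy and P.M.J. Van den Hof, ``A scalable multi-step least squares method for network identification with unknown disturbance topology,'' \emph{Automatica}, vol.~141, 2022.
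\bibitem{Fonken23} S.J.M. Fonken, K.R. Ramaswamy and P.M.J. Van den Hof, ``Local identification in dynamic networks using a multi-step least squares method,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023.
\bibitem{daMata26} J.V. Galv\~ao da Mata, A. Hansson and M.S. Andersen, ``Prediction error method for identification of subnetworks of dynamical systems,'' arXiv:2610.06554, 2026.
\bibitem{Shi23} S. Shi, X. Cheng and P.M.J. Van den Hof, ``Single module identifiability in linear dynamic networks with partial excitation and measurement,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Everitt17} N. Everitt, G. Bottegal, C.R. Rojas and H. Hjalmarsson, ``Variance analysis of linear SIMO models with spatially correlated noise,'' \emph{Automatica}, vol.~77, 2017.
\bibitem{Siraj18} M.M. Siraj, M.G. Potters and P.M.J. Van den Hof, ``Local module identification in dynamic networks: do more inputs guarantee smaller variance?'' arXiv:1804.10389, 2018.
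\bibitem{HNT87} J.A. Hausman, W.K. Newey and W.E. Taylor, ``Efficient estimation and identification of simultaneous equation models with covariance restrictions,'' \emph{Econometrica}, vol.~55, pp.~849--874, 1987.
\bibitem{Hansen82} L.P. Hansen, ``Large sample properties of generalized method of moments estimators,'' \emph{Econometrica}, vol.~50, 1982.
\bibitem{TP02} J. Tian and J. Pearl, ``A general identification condition for causal effects,'' in \emph{Proc. AAAI}, 2002.
\bibitem{GPR23} F.R. Guo, E. Perkovi\'c and A. Rotnitzky, ``Variable elimination, graph reduction and the efficient g-formula,'' \emph{Biometrika}, vol.~110, 2023.
\bibitem{Meng14} Z. Meng, D. Wei, A. Wiesel and A.O. Hero, ``Marginal likelihoods for distributed parameter estimation of Gaussian graphical models,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.
\bibitem{CT73} J.M. Combes and L. Thomas, ``Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators,'' \emph{Commun. Math. Phys.}, vol.~34, 1973.
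\bibitem{TK00} M. Taniguchi and Y. Kakizawa, \emph{Asymptotic Theory of Statistical Inference for Time Series}. Springer, 2000.
\bibitem{Vid85} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
\bibitem{Serfling70} R.J. Serfling, ``Moment inequalities for the maximum cumulative sum,'' \emph{Ann. Math. Statist.}, vol.~41, 1970.
\bibitem{Hannan70} E.J. Hannan, \emph{Multiple Time Series}. Wiley, 1970.
\end{thebibliography}
\end{document}
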